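# Convexity and Counting: A Short Proof of the Localization Rates for Decoupled Change Detection in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Change points in high-dimensional data can be located cheaply by fitting a few parameter vectors once and then optimizing over locations alone. Yang, Zhang, Liu and Liu showed that their two-step algorithm `DPFree` recovers the number of change points, localizes them at rate $s\log(np)/\kappa^2$, and attains the optimal rate $1/\kappa^2$ after refinement. We give a short, self-contained proof of these results. A convexity inequality separates the jump from the error of the fitted parameters, after which all the randomness is controlled by one maximal inequality for scalar random walks. A counting argument and a single exchange of locations finish the proof. The same argument covers both steps of the algorithm and both the mean and the regression model, without reference to the dynamic programming recursion. It also allows the number of change points to diverge and gives exponential tails for the refined errors.

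**Keywords:** Convexity, data segmentation, decoupled strategy, localization rate, maximal inequality

# 1 Introduction

Segmenting a high-dimensional sequence is expensive when a penalized regression must be refitted on every candidate interval. Decoupled methods avoid this cost by fixing a short list of fitted parameters before searching for locations. Their analysis is delicate because the fits are inaccurate and depend on the data that are subsequently segmented.

We observe independent data $\mathbb Z_1,\dots,\mathbb Z_n$ with $k^*\ge1$ change points $0=t_0^*<t_1^*<\dots<t^*_{k^*}<t^*_{k^*+1}=n$:

$$\mathbb Z_i\sim\mathbb P(\theta_j^*)\quad\text{for } t^*_{j-1}<i\le t_j^*,\qquad \theta_j^*\in\mathbb R^p,\quad \theta_j^*\ne\theta_{j+1}^*. \tag{1}$$

Write $z(i)=j$ when $i$ lies in the $j$-th segment. Two models are of primary interest.

**Example 1** (Mean model). *Here $\mathbb Z_i=X_i=\theta^*_{z(i)}+\varepsilon_i\in\mathbb R^p$, with loss $l(\mathbb Z_i;\theta)=\|X_i-\theta\|_2^2$.*

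**Example 2** (Linear regression model). *Here $\mathbb Z_i=(y_i,X_i)$ and $y_i=X_i^\top\theta^*_{z(i)}+\varepsilon_i$, with loss $l(\mathbb Z_i;\theta)=(y_i-X_i^\top\theta)^2$.*

Kaul et al. (2019*b*) located a single change in Example 2 from two preliminary lasso fits. Kaul et al. (2019*a*) treated several changes with an $\ell_0$-penalized plug-in objective, obtaining near-optimal rates for jumps bounded away from zero. The optimal rate for plug-in estimators was obtained by Kaul et al. (2021) for one change in mean, and by Xu et al. (2024) for local refinement of a fixed number of regression changes. Wang et al. (2025) studied a global refinement in quantile regression. Qian et al. (2025) reuse a small collection of fits within standard search algorithms.

Our starting point is the work of Yang, Zhang, Liu and Liu, cited below as YZLL. Their main results are Theorem 2, on the preliminary estimator of `DPFree`, and Theorem 4, on its global refinement. As outlined in their paper, each proof first obtains a rough localization and then unwinds the backward recursion of a dynamic program into single-change-point problems. The refinement also requires an expansion around an oracle process. Each model has its own collection of deviation lemmas.

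## 1.1 Our contribution

We derive both theorems from one finite-sample statement, Proposition 1, whose proof needs two short lemmas. Three simplifications make this possible.

1. **The fitted error is separated from the jump.** Inequality (6) below does this by convexity. The loss is never expanded around a fitted parameter, so there are no cross terms, sample covariance matrices or restricted eigenvalues to control.
2. **One probability bound suffices.** The fitted errors lie in a polytope, and a convex function is largest at a vertex. Only finitely many deterministic vectors remain, and Ville's inequality handles each of them without peeling. Two choices of polytope give the two rates.
3. **The minimizer is compared with explicit competitors.** Comparison with the true partition gives the number of change points. Moving one estimated location to its target gives the rate. No induction along the recursion is needed.

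The ingredients are classical, and our contribution is their combination. Counting missed change points is familiar from Yao & Au (1989) and Lavielle & Moulines (2000). Maximal inequalities anchored at a change point appear in Bai (1994), and a localized analysis of penalized least squares in Verzelen et al. (2023). The use of convexity in place of uniform expansions is in the spirit of Hjort & Pollard (1993). Our first polytope is a variant of Lemmas 3.1 and 3.3 of Plan & Vershynin (2013); see also Loh & Wainwright (2012).

Theorems 2 and 4 of YZLL take the accuracy of the fitted parameters as a hypothesis, and so do ours. No result of YZLL is used in the proofs. Their supplement was not available to us, so our account of their argument and model assumptions follows their main text.

## 1.2 Organization and notations

Section 2 describes the estimators, Section 3 states the results, and Section 4 concludes. Complete proofs are in the supplementary material that follows.

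**Notation.** Let $[x]=\{1,\dots,x\}$ and $L=\log(np)$, with $n\ge3$. An interval is a possibly empty set $I=(t,t']=\{t+1,\dots,t'\}\subseteq[n]$, with endpoints $t$ and $t'$. Put

$$\Delta=\min_{j\in[k^*+1]}(t_j^*-t_{j-1}^*),\qquad \kappa_j=\|\theta^*_{j+1}-\theta_j^*\|_2,\qquad \kappa=\min_{j\in[k^*]}\kappa_j.$$

The support $S_j$ of $\theta_j^*$ has at most $s\in[p]$ elements. The coordinate vectors are $e_1,\dots,e_p$, and $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$ are the sub-exponential and sub-Gaussian norms. Limits are taken as $n\to\infty$. Every quantity not called a constant may depend on $n$.

# 2 The decoupled framework

## 2.1 Grouping map and initializers

The algorithm starts from initializers $0=\tilde t_0<\tilde t_1<\dots<\tilde t_{\tilde k+1}=n$, where $\tilde k\ge k^*$. A lasso with tuning parameter $\lambda_1$ on each piece gives the *initial parameters* $\tilde\theta_1,\dots,\tilde\theta_{\tilde k+1}$. For the analysis, markers $0=m(0)<m(1)<\dots<m(k^*+1)=\tilde k+1$ divide their indices into groups $\mathcal G_j=\{m(j-1)+1,\dots,m(j)\}$.

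**Assumption 1.** *Consecutive initializers are at least $d_{\min}$ apart, $|\tilde t_{m(j)}-t_j^*|\le\Delta/2$ for all $j\in[k^*]$, and $\lambda_1^2\ge c_\lambda L$ for a constant $c_\lambda>0$.*

For large $n$, this follows from Assumption 1 of YZLL, whose radius is $o(\Delta)$, and from their choice of $\lambda_1$. Counting the pieces, and considering the two markers of a shortest segment, gives

$$(\tilde k+1)\,d_{\min}\le n,\qquad d_{\min}\le2\Delta. \tag{2}$$

Now let $\theta_1,\dots,\theta_{k+1}$ be any list of fits whose indices are divided into non-empty consecutive groups $\mathcal G_1,\dots,\mathcal G_{k^*+1}$. We call the list **$a$-accurate** if, whenever $\tilde\jmath\in\mathcal G_j$, the error $\delta=\theta_{\tilde\jmath}-\theta_j^*$ satisfies

$$\|\delta_{S_j^c}\|_1\le3\|\delta_{S_j}\|_1,\qquad \|\delta\|_2\le a .$$

These are the two properties assumed in Theorems 2 and 4 of YZLL. By the Cauchy–Schwarz inequality, they place every error in the symmetric set

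$$\mathcal D(a)=\{\delta\in\mathbb R^p:\ \|\delta\|_2\le a,\ \|\delta\|_1\le4\sqrt s\,a\}. \tag{3}$$

## 2.2 $\ell_0$-regularized objective

Given fits $\theta_1,\dots,\theta_{k+1}$ and a penalty $\gamma$, consider

$$\min_{0=u_0\le u_1\le\dots\le u_{k+1}=n}\ \sum_{\tilde\jmath=1}^{k+1}\Big\{\sum_{i\in(u_{\tilde\jmath-1},u_{\tilde\jmath}]}l(\mathbb Z_i;\theta_{\tilde\jmath})+\gamma\,\mathbb I(u_{\tilde\jmath-1}\ne u_{\tilde\jmath})\Big\}. \tag{4}$$

We call the intervals $(u_{\tilde\jmath-1},u_{\tilde\jmath}]$ *blocks*. The change points of a solution are its distinct locations strictly between $0$ and $n$. The *preliminary estimators* $\hat t_1<\dots<\hat t_{\hat k}$ are the change points obtained from (4) with the initial parameters. YZLL compute them by dynamic programming. Our results hold for every minimizer, and also if the search is restricted to $u_1\ge1$.

## 2.3 Global refinement

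Refitting on the $\hat k+1$ estimated segments gives the *updated parameters* $\hat\theta_1,\dots,\hat\theta_{\hat k+1}$. The *refined estimators* $\hat t_1^r<\dots<\hat t^r_{\hat k}$ solve, with these fits and $k=\hat k$,

$$\min_{0=u_0<u_1<\dots<u_{k+1}=n}\ \sum_{j=1}^{k+1}\ \sum_{i\in(u_{j-1},u_j]}l(\mathbb Z_i;\theta_j). \tag{5}$$

When $\hat k=k^*$, accuracy of the updated parameters refers to the groups $\mathcal G_j=\{j\}$.

# 3 Theoretical results

The following conditions are those summarized in Section 3 of YZLL. Tails are measured in every direction, as in their Section 3.3. Identical distributions are not required.

**Assumption 2.** *The data are independent, $\max_j\kappa_j\le B$, and one of the following holds for all $i$ and all unit vectors $v$. Here $B,\sigma,c_0$ are positive constants.*

***a.*** *In Example 1, $\mathbb E\varepsilon_i=0$ and $\|v^\top\varepsilon_i\|_{\psi_1}\le\sigma$.*

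***b.*** *In Example 2, $\mathbb E(\varepsilon_iX_i)=0$, $\|\varepsilon_i\|_{\psi_2}\le\sigma$, $\|v^\top X_i\|_{\psi_2}\le\sigma$ and $\mathbb E(v^\top X_i)^2\ge c_0$.*

Fix a constant $A>0$. All further constants depend only on $A,B,\sigma,c_0$ and $c_\lambda$.

## 3.1 Results for the preliminary step

**Theorem 1.** *There are constants $C_\gamma,c_\gamma,C>0$ with the following property. Suppose that Assumptions 1 and 2 hold, that the initial parameters are $A\lambda_1\sqrt{s/d_{\min}}$-accurate with probability $1-o(1)$, and that*

$$C_\gamma\, n\lambda_1^2s/d_{\min}\le\gamma\le c_\gamma\Delta\kappa^2 .$$

*Then, with probability $1-o(1)$,*

$$\hat k=k^*\qquad\text{and}\qquad\max_{j\in[k^*]}\kappa_j^2\,|\hat t_j-t_j^*|\le Cs\log(np).$$

This contains Theorem 2 of YZLL. Both $k^*$ and $\tilde k$ may diverge, $\kappa$ may vanish, and non-adjacent segments may share a parameter. No signal condition is needed beyond the stated range for $\gamma$.

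**The inequality behind the proof.** Define the excess losses

$$q_i(w)=l(\mathbb Z_i;\theta^*_{z(i)}+w)-l(\mathbb Z_i;\theta^*_{z(i)}),\qquad Q_I(w)=\sum_{i\in I}q_i(w).$$

Each $Q_I$ is convex, with $Q_I(0)=0$. Using a fit from $\mathcal G_j$ on an interval $I$ inside segment $j'$ costs $Q_I(b+\delta)$. Here $b=\theta_j^*-\theta_{j'}^*$ is deterministic and $\delta\in\mathcal D(a)$ is random. For $\alpha\ge1$, the point $b/(2\alpha)$ is a convex combination of $b+\delta$, $-\delta$ and $0$, with weights $1/(2\alpha)$, $1/(2\alpha)$ and $1-1/\alpha$. Therefore

$$Q_I(b+\delta)\ \ge\ 2\alpha\,Q_I\!\Big(\frac b{2\alpha}\Big)-R_I,\qquad\text{where } R_I=\max_{\delta'\in\mathcal D(a)}Q_I(\delta'). \tag{6}$$

The first term on the right does not involve the fit, and the second does not involve the jump. This leads to the following result, which covers both optimization problems.

**Proposition 1.** *Under Assumption 2 there are constants $c_1,C_2>0$ and random variables $\xi_1,\dots,\xi_{k^*}\ge0$, with $\mathbb P(\xi_j>x)\le8e^{-x}$ for $x>0$, for which the following holds. Let $k\ge k^*$, $a>0$ and $\gamma\ge0$ be deterministic, and set*

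$$\eta=5C_2\{na^2+(k+1)sL\},\qquad \rho=4\sqrt s\,a/\kappa .$$

*Assume that $\Delta\ge2$ and*

$$\gamma+2\eta<c_1\Delta\kappa^2/24. \tag{7}$$

*Consider either problem (4) with $\gamma>\eta$, or problem (5) with $k=k^*$ and $\gamma=0$. With probability at least $1-12/(np)$, simultaneously for all $a$-accurate lists of $k+1$ fits, every minimizer satisfies the following.*

*(i) It has exactly $k^*$ change points $t_1<\dots<t_{k^*}$.*

*(ii) $\kappa_j^2|t_j-t_j^*|\le(8C_2/c_1)(\xi_j+sL)$ for all $j$.*

*(iii) If $\rho\le c_1/(8C_2)$, then $\kappa_j^2|t_j-t_j^*|\le(8C_2/c_1)(\xi_j+\rho L)$ for all $j$.*

Because the statement is uniform over the fits, they may depend on the data in any way.

## 3.2 Results for the refinement step

**Theorem 2.** *In the setting of Theorem 1, suppose that the updated parameters are $A\sqrt{sL/\Delta}$-accurate with probability $1-o(1)$, and that $\Delta\kappa^2\ge s^2\log^3(np)$. Then there is a constant $C$ such that, with probability $1-o(1)$,*

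$$\kappa_j^2\,|\hat t_j^r-t_j^*|\le C(1+\xi_j)\quad\text{for all } j\in[k^*].$$

*Consequently $|\hat t^r_j-t_j^*|=O_p(1/\kappa_j^2)$ for each $j$, and $\max_j\kappa_j^2|\hat t_j^r-t_j^*|=O_p(\log(2k^*))$. In particular, for bounded $k^*$,*

$$\max_{j}|\hat t_j^r-t_j^*|=O_p(1/\kappa^2).$$

The last display is Theorem 4 of YZLL, whose Assumption 3 gives $\Delta\kappa^2\gg s^2\log^3(np)$. Proposition 1 explains this condition: it keeps the term $\rho L$ in part (iii) bounded.

**Remark 1** (Two conditions made explicit). *Theorem 4 of YZLL concerns the second step of the algorithm, and their Section 3.2 works on the event supplied by their Theorem 2. We have accordingly kept the conditions of the first step in force. Besides $\hat k=k^*$, we use them only to ensure that $nsL/\Delta$ is a small multiple of $\Delta\kappa^2$, which is automatic when $\Delta\asymp n$. Also, their bound on the maximum over $j$ must be read with $k^*$ bounded. Section D shows that the statement is false if either condition is simply omitted.*

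## 3.3 Under general convex losses

The form of the model enters the proofs only through independence, convexity of $q_i$, and the bounds

$$2c_1\|w\|_2^2\le\mathbb Eq_i(w)\le K\|w\|_2^2,\qquad \|q_i(w)-\mathbb Eq_i(w)\|_{\psi_1}\le K\|w\|_2\qquad(\|w\|_2\le B), \tag{8}$$

for constants $c_1,K>0$. All three results therefore hold for any convex loss satisfying (8) in place of Assumption 2**a** or 2**b**, with constants that also depend on $c_1$ and $K$.

# 4 Conclusions

Both localization rates of `DPFree` follow from convexity, one scalar maximal inequality and a count of missed change points. The same argument yields exponential tails and permits a growing number of changes. We have not treated the accuracy of the lasso fits, the limiting distributions, or the extension to temporal dependence that YZLL also discuss. Independence is used only in Lemma 1, which is therefore the place to start for dependent data.

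# Supplementary material

## A Two lemmas

We use three standard facts. The first two are in Vershynin (2018, Section 2.7), and the third is due to Ville (1939).

* $\|UV\|_{\psi_1}\le\|U\|_{\psi_2}\|V\|_{\psi_2}$, and centering increases the $\psi_1$ norm by at most an absolute factor.
* If $\mathbb EW=0$ and $\|W\|_{\psi_1}\le\beta$, then $\mathbb Ee^{\tau W}\le\exp(C_0\tau^2\beta^2)$ for $|\tau|\le1/(C_0\beta)$, where $C_0$ is absolute.
* A non-negative supermartingale started at $1$ ever exceeds $e^x$ with probability at most $e^{-x}$.

In Example 1, $q_i(w)=\|w\|_2^2-2w^\top\varepsilon_i$. In Example 2, $q_i(w)=(X_i^\top w)^2-2\varepsilon_iX_i^\top w$, which has mean $\mathbb E(X_i^\top w)^2$ and $\psi_1$ norm at most $\sigma^2(B+2)\|w\|_2$ when $\|w\|_2\le B$. Thus Assumption 2 implies (8) in both models.

**Lemma 1.** *There is a constant $C_1\ge c_1$ with the following property. Fix $w$ with $\|w\|_2\le B$, an integer $0\le t\le n$, and $x>0$. With probability at least $1-4e^{-x}$, every interval $I$ having $t$ as an endpoint satisfies*

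$$c_1|I|\,\|w\|_2^2-C_1x\ \le\ Q_I(w)\ \le\ C_1\big(|I|\,\|w\|_2^2+x\big).$$

*Proof.* Take $\tau=\min\{1/(C_0KB),\,c_1/(C_0K^2)\}$. By (8),

$$\mathbb E\exp\{\pm\tau(q_i(w)-\mathbb Eq_i(w))\}\le\exp(\tau c_1\|w\|_2^2).$$

Hence both $\exp\{\tau(c_1\|w\|_2^2-q_i(w))\}$ and $\exp\{\tau(q_i(w)-(K+c_1)\|w\|_2^2)\}$ have mean at most $1$. By independence, their products over $i\in I$ are supermartingales as $I$ grows from $t$ to the right, or from $t$ to the left. Apply Ville's inequality to these four processes, and set $C_1=\max\{K+c_1,1/\tau\}$. ∎

From now on $C_2=100C_1$.

**Lemma 2.** *Let $0<a\le B/10$ and $\rho=4\sqrt s\,a/\kappa$. With probability at least $1-12/(np)$, the following hold for every interval $I$.*

*(i) $R_I\le C_2(|I|a^2+sL)$.*

*(ii) If $\rho\le1$, then $R_I\le C_2\,\rho\,(|I|\kappa^2+L)$.*

*(iii) For all $j,j'\in[k^*+1]$ and $\delta\in\mathcal D(a)$, with $b=\theta_j^*-\theta_{j'}^*$,*

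$$Q_I(b+\delta)\ge\tfrac12c_1|I|\min\{\|b\|_2,B\}^2-C_2|j-j'|L-R_I .$$

*Proof.* In each part we apply Lemma 1 to a finite family of deterministic vectors and all $n$ left endpoints. In each case the union bound gives a failure probability of at most $4/(np)$.

(i) For each set of $s$ coordinates, choose a $1$-net of the unit sphere supported on that set. By comparison of volumes, $3^s$ points suffice. The union $\mathcal V$ of these nets has at most $(3p)^s\le(np)^s$ elements.

Given $w\in\mathbb R^p$, let $T$ index its $s$ largest entries in absolute value, so that $\|w_{T^c}\|_\infty\le\|w_T\|_2/\sqrt s$. Unit vectors within distance $1$ have inner product at least $1/2$. Thus, for $\delta\in\mathcal D(a)$,

$$\delta^\top w\le\|\delta\|_2\|w_T\|_2+\|\delta\|_1\|w_T\|_2/\sqrt s\le5a\|w_T\|_2\le10a\max_{v\in\mathcal V}v^\top w .$$

By the separation theorem, $\mathcal D(a)$ lies in the convex hull of $10a\mathcal V$. Convexity gives $R_I\le\max_{v\in\mathcal V}Q_I(10av)$. Now use the upper bound of Lemma 1 with $x=4sL$.

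(ii) If $\delta\in\mathcal D(a)$, then $\|\delta/\rho\|_1\le\kappa$, so $\delta/\rho$ lies in the convex hull of the $2p$ vectors $\pm\kappa e_r$. Since $Q_I(0)=0$ and $\rho\le1$,

$$Q_I(\delta)\le\rho\,Q_I(\delta/\rho)\le\rho\max_{r,\pm}Q_I(\pm\kappa e_r).$$

Use the upper bound of Lemma 1 with $x=4L$.

(iii) For $j=j'$ this is (6). Otherwise put $\alpha=\max\{1,\|b\|_2/B\}$. Then $1\le\alpha\le|j-j'|$ and $\|b\|_2/\alpha=\min\{\|b\|_2,B\}$. The lower bound of Lemma 1, applied with $x=4L$ to the at most $n^2$ vectors $b/(2\alpha)$, gives

$$2\alpha\,Q_I\!\Big(\frac b{2\alpha}\Big)\ge\tfrac12\alpha c_1|I|\min\{\|b\|_2,B\}^2-8\alpha C_1L .$$

Insert this in (6). ∎

## B Proof of Proposition 1

Let $\xi_j$ be the smallest $x\ge0$ for which the lower bound of Lemma 1 holds at $t=t_j^*$ for both vectors $w=\pm(\theta^*_{j+1}-\theta_j^*)/2$. Then $\mathbb P(\xi_j>x)\le8e^{-x}$.

Since $\Delta\le n$, condition (7) implies

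$$C_2a^2<c_1\kappa^2/240. \tag{9}$$

In particular $10a\le\kappa\le B$, so Lemma 2 applies. We work on its event, and the rest of the argument is deterministic.

Subtract $\sum_il(\mathbb Z_i;\theta^*_{z(i)})$ from the objective. Fix a minimizer, with objective value $F$ and $N$ non-empty blocks. Let $g(i)\in[k^*+1]$ be the group of the fit that it uses at time $i$. The function $g$ is non-decreasing.

**Step 1: counting.** Put $h=\lfloor\Delta/2\rfloor\ge\Delta/3$. The windows $W_j=(t_j^*-h,t_j^*+h]$, $j\in[k^*]$, are disjoint. Call a window *missed* if $g$ is constant on it, and let $M$ be the number of missed windows. Since $g$ increases inside each of the remaining windows,

$$N\ge k^*+1-M,\qquad |g(i)-z(i)|\le M+1\quad\text{for all } i. \tag{10}$$

For the second bound, at least $z(i)-2$ windows lie entirely before $i$, so $g(i)\ge1+(z(i)-2-M)$. At least $k^*-z(i)$ windows lie entirely after $i$, so $g(i)\le k^*+1-(k^*-z(i)-M)$.

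One feasible solution uses the first fit of $\mathcal G_j$ on the $j$-th true segment, for every $j$. By Lemma 2(i),

$$F\le C_2\{na^2+(k+1)sL\}+\gamma(k^*+1).$$

For a lower bound, cut $[n]$ at all true and estimated change points. This gives at most $2(k+1)$ intervals, on each of which both the fit and the true parameter are constant. On a missed window $W_j$, the constant vector $\theta^*_{g(i)}$ is at distance at least $\kappa/2$ from one of $\theta_j^*$ and $\theta_{j+1}^*$. Hence at least $Mh$ indices satisfy $\|\theta^*_{g(i)}-\theta^*_{z(i)}\|_2\ge\kappa/2$. Summing Lemma 2(iii) over the intervals, and using Lemma 2(i) and (10), gives

$$F\ge\frac{c_1M\Delta\kappa^2}{24}-2C_2(k+1)(M+1)L-C_2\{na^2+2(k+1)sL\}+\gamma N .$$

The two bounds on $F$ yield

$$\frac{c_1M\Delta\kappa^2}{24}+\gamma(N-k^*-1)\le(M+1)\eta. \tag{11}$$

If $M\ge1$, then (10) and (11) give $c_1M\Delta\kappa^2/24\le M(\gamma+2\eta)$, contradicting (7). So $M=0$.

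Thus $g$ increases in each of the $k^*$ windows. As it has only $k^*+1$ possible values, it passes from $j$ to $j+1$ inside $W_j$ and has no other jumps. Moreover $N=k^*+1$. In problem (5) this holds by definition, and in problem (4) it follows from (10), (11) and $\gamma>\eta$. This proves (i). It also shows that $t_j,t_j+1\in W_j$ and that the $j$-th non-empty block uses a fit from $\mathcal G_j$.

**Step 2: exchange.** Fix $j$, and let $I$ be the interval with endpoints $t_j$ and $t_j^*$. Move the boundary $t_j$ to $t_j^*$, keeping all the fits. Because the windows are disjoint, all $k^*+1$ blocks stay non-empty. The new solution is therefore feasible and has the same penalty.

The interval $I$ lies in one of the two true segments adjacent to $t_j^*$. On $I$, the minimizer uses a fit for the other segment, while the new solution uses a fit for the correct one. Optimality gives

$$Q_I(b+\delta)\le Q_I(\delta')\le R_I$$

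for some $\delta,\delta'\in\mathcal D(a)$ and some $b=\pm(\theta^*_{j+1}-\theta_j^*)$. By (6) with $\alpha=1$, we get $Q_I(b/2)\le R_I$. The definition of $\xi_j$ then yields

$$\tfrac14c_1\kappa_j^2|I|\le C_1\xi_j+R_I. \tag{12}$$

By Lemma 2(i) and (9), $R_I\le\frac18c_1\kappa_j^2|I|+C_2sL$. If $\rho\le c_1/(8C_2)$, Lemma 2(ii) gives $R_I\le\frac18c_1\kappa_j^2|I|+C_2\rho L$. Substituting these bounds in (12), with $|I|=|t_j-t_j^*|$, proves (ii) and (iii). ∎

## C Proofs of Theorems 1 and 2

It remains to check (7). Write $\nu=n\lambda_1^2s/d_{\min}$. In the preliminary step, $k=\tilde k$ and $a=A\lambda_1\sqrt{s/d_{\min}}$. By Assumption 1 and (2),

$$na^2+(k+1)sL\le(A^2+1/c_\lambda)\,\nu .$$

In the refinement step, $k=k^*$ and $a=A\sqrt{sL/\Delta}$. Since $k^*+1\le n/\Delta$,

$$na^2+(k+1)sL\le(A^2+1)\,nsL/\Delta\le2(A^2+1)\,\nu/c_\lambda .$$

Choose $C_\gamma$ so large that $\eta<C_\gamma\nu$ in both cases, and take $c_\gamma=c_1/72$. Then $\eta<\gamma$ and $\gamma+2\eta<3\gamma\le c_1\Delta\kappa^2/24$. So (7) holds in both steps, and it remains true when $\gamma$ is replaced by $0$. Since $\eta\ge5C_2L$ and $\kappa\le B$, it also forces $\Delta\ge2$ for large $n$.

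*Proof of Theorem 1.* Apply Proposition 1(i) and (ii) to problem (4). The result follows because $\mathbb P(\max_j\xi_j>2L)\le8n/(np)^2\to0$. ∎

*Proof of Theorem 2.* By Theorem 1, $\hat k=k^*$ with probability $1-o(1)$. The signal condition gives

$$\rho=4As\sqrt{L/(\Delta\kappa^2)}\le4A/L .$$

Thus $\rho\to0$ and $\rho L\le4A$. Proposition 1(iii), applied to problem (5), gives the first claim. The others follow from $\mathbb P(\xi_j>x)\le8e^{-x}$ and $\mathbb P(\max_j\xi_j>x+\log k^*)\le8e^{-x}$. ∎

## D Examples for Remark 1

These examples are not used in the proofs. Both take the mean model with $p=n$, standard Gaussian noise, and means alternating between $e_1$ and $2e_1$. Hence $s=\kappa=1$. In both, $\Delta\kappa^2\gg s^2L^3$. Fix any integer $r\ge0$.

**Accuracy alone does not suffice for the refinement.** Let $k^*=2$, and let the last two segments have length $\Delta=\lceil n^{1/3}\rceil$. With $a=\sqrt{L/\Delta}$, the fits $(1+a)e_1,\ 2e_1,\ e_1$ are $a$-accurate. In (5), the partition $(u_1,u_2)=(1,2)$ has excess loss $(1+o_p(1))\Delta$. Each of the boundedly many partitions within distance $r$ of the truth has excess loss $(1+o_p(1))na^2$, and $na^2\gg\Delta$. So, with probability tending to one, none of them is a minimizer.

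**The maximal error is not $O_p(1/\kappa^2)$ when $k^*\to\infty$.** Take $k^*=\lfloor\log n\rfloor$ change points, equally spaced up to rounding. Let $E_j$ be the event that

$$l(\mathbb Z_i;\theta^*_{j+1})-l(\mathbb Z_i;\theta_j^*)>1\quad\text{whenever } |i-t_j^*|\le r+1 .$$

For large $n$ these events are independent, with probabilities bounded below by a positive number depending only on $r$. So some $E_j$ occurs with probability tending to one.

Replacing the true parameters by $a$-accurate fits, with $a=A\sqrt{L/\Delta}$, changes each single loss by at most $2a+a^2+8a\max_i\|\varepsilon_i\|_\infty=o_p(1)$. When this quantity is below $1/2$ and $E_j$ occurs, any partition within distance $r$ of the truth is strictly improved by moving its $j$-th location one step to the right. Hence $\mathbb P(\max_j|\hat t_j^r-t_j^*|\le r)\to0$.

# References

Bai, J. (1994), 'Least squares estimation of a shift in linear processes', *Journal of Time Series Analysis* **15**(5), 453–472.

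Hjort, N. L. & Pollard, D. (1993), 'Asymptotics for minimisers of convex processes', technical report, *arXiv:1107.3806*.

Kaul, A., Fotopoulos, S. B., Jandhyala, V. K. & Safikhani, A. (2021), 'Inference on the change point under a high dimensional sparse mean shift', *Electronic Journal of Statistics* **15**(1), 71–134.

Kaul, A., Jandhyala, V. K. & Fotopoulos, S. B. (2019*a*), 'Detection and estimation of parameters in high dimensional multiple change point regression models via $\ell_1/\ell_0$ regularization and discrete optimization', *arXiv:1906.04396*.

Kaul, A., Jandhyala, V. K. & Fotopoulos, S. B. (2019*b*), 'An efficient two step algorithm for high dimensional change point regression models without grid search', *Journal of Machine Learning Research* **20**(111), 1–40.

Lavielle, M. & Moulines, E. (2000), 'Least-squares estimation of an unknown number of shifts in a time series', *Journal of Time Series Analysis* **21**(1), 33–59.

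Loh, P.-L. & Wainwright, M. J. (2012), 'High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity', *The Annals of Statistics* **40**(3), 1637–1664.

Plan, Y. & Vershynin, R. (2013), 'One-bit compressed sensing by linear programming', *Communications on Pure and Applied Mathematics* **66**(8), 1275–1297.

Qian, C., Wang, G. & Zou, C. (2025), 'Reliever: Relieving the burden of costly model fits for changepoint detection', *arXiv:2307.01150*.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.

Verzelen, N., Fromont, M., Lerasle, M. & Reynaud-Bouret, P. (2023), 'Optimal change-point detection and localization', *The Annals of Statistics* **51**(4), 1586–1610.

Ville, J. (1939), *Étude critique de la notion de collectif*, Gauthier-Villars.

Wang, X., Liu, B., Zhang, X. & Liu, Y. (2025), 'Efficient multiple change point detection and localization for high-dimensional quantile regression with heteroscedasticity', *Journal of the American Statistical Association* **120**(550), 976–989.

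Xu, H., Wang, D., Zhao, Z. & Yu, Y. (2024), 'Change-point inference in high-dimensional regression models under temporal dependence', *The Annals of Statistics* **52**(3), 999–1026.

Yang, Z., Zhang, L., Liu, B. & Liu, Y. (n.d.), 'Fit first and detect later: A unified decoupled framework for change detection in high dimensions', manuscript. Cited as YZLL.

Yao, Y.-C. & Au, S. T. (1989), 'Least-squares estimation of a step function', *Sankhyā, Series A* **51**(3), 370–381.
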